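# LINEARIZING THE YOUNG-FENCHEL TRANSFORM ON SEPARABLE SPACES WITH A SYMMETRIC SELF-DUALITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $X$ be an infinite-dimensional separable reflexive Banach space. We show that the space $\Gamma(X)$ of proper lower semicontinuous convex functions on $X$, with the Mosco topology, is homeomorphic to $\ell_2$. When $X$ is identified with $X^*$ by a symmetric pairing, the homeomorphism can be chosen to turn the Young-Fenchel transform into a linear isometry. This isometry is $-I$ if the pairing is positive, and otherwise it is a reflection with two infinite-dimensional eigenspaces. Consequently every order reversing involution of $\Gamma(X)$ has one of these two topological types. We also determine the topological type of the transform for every symmetric pairing in finite dimensions.

**1. Introduction.** For a real Banach space $X$, write $\Gamma(X)$ for the set of convex functions $f\colon X\to(-\infty,\infty]$ that are lower semicontinuous and somewhere finite. The Young-Fenchel transform sends $f$ to its conjugate $f^*(y)=\sup_x\{\langle y,x\rangle-f(x)\}$. Its continuity is usually measured as follows.

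DEFINITION. A sequence $(f_n)$ in $\Gamma(X)$ is *Mosco convergent* to $f\in\Gamma(X)$ if every $x$ is the norm limit of a sequence with $f_n(x_n)\to f(x)$, and if $f(x)\le\liminf f_n(x_n)$ for every sequence tending weakly to $x$.

These are the convergent sequences of the *Mosco topology* $\tau_M$ [**6**]. Its subbasic open sets are obtained by requiring the epigraph to meet a given open set or to miss a given weakly compact set. For reflexive $X$, Mosco [**17**] proved that the transform is sequentially bicontinuous, and Beer [**7**, Theorem 3.1] proved that it is a homeomorphism of $\Gamma(X)$ onto $\Gamma(X^*)$. Reflexivity cannot be dropped [**9**], although bicontinuity holds in all normed spaces for the slice and Attouch-Wets topologies [**8**].

These theorems do not say which homeomorphism the transform is. That question has a precise meaning when the transform acts on a single space.

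DEFINITION. A *symmetric pairing* on $X$ is a symmetric bilinear form $\langle x,y\rangle=(Ax)(y)$, where $A$ is an isomorphism of $X$ onto $X^*$. It is *positive* if $\langle x,x\rangle\ge0$ for all $x$. Self-maps $T$ of $M$ and $T'$ of $M'$ are *topologically conjugate* if $hT=T'h$ for some homeomorphism $h\colon M\to M'$.

A symmetric pairing makes $f\mapsto f^*$ an involution of $\Gamma(X)$. Examples are the inner product of a Hilbert space and the natural pairing on $Y\times Y^*$ for any reflexive $Y$.

We show that for separable reflexive $X$ of infinite dimension this involution is topologically conjugate to a linear isometry of $\ell_2$, and we identify the isometry (Theorem 3.1). For example, if $H$ is a separable infinite-dimensional Hilbert space, there is a homeomorphism $h$ of $\Gamma(H)$ onto $\ell_2$ with
$$h(f^*)=-h(f)\qquad(f\in\Gamma(H)).$$
We use bicontinuity in the proof and strengthen its conclusion. Unlike Beer, we must assume separability, since otherwise $\Gamma(X)$ is not first countable [**7**] and cannot be homeomorphic to a normed space. Theorem 3.4 treats finite dimensions.

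The closest earlier result is due to Higueras-Montaño and Jonard-Pérez [**12**]. They showed that polarity of the closed convex subsets of $R^n$, $n\ge2$, containing the origin is topologically conjugate to $-I$ on the Hilbert cube. Their classification covers positive pairings, and its setting is compact. Here we allow infinite dimensions, non-Hilbert spaces and arbitrary symmetric pairings.

In Hilbert space, Moreau's decomposition [**16**] represents the transform as an affine reflection of a proper convex subset of a function space. Such a representation does not by itself determine the topological type: van Mill and West [**15**] showed that $-I$ on $R^\infty$ is not conjugate to $-I$ on $\ell_2$, although the two spaces are homeomorphic. For pairings that are not positive, examples with infinitely many solutions of $f=f^*$ appear in [**13**]. We determine the topological type of the whole solution set for separable $X$.

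**2. Preliminaries and additional notation.** In this section $X\ne\{0\}$ is separable and reflexive, with closed unit ball $B$. A *map* is a continuous function. All spaces of convex functions carry $\tau_M$. The nonempty closed convex subsets of $X\times R$ form a Polish space under $\tau_M$ [**6**, Theorem 4.3], so we may argue with sequences.

By [**3**] we may suppose that the norms of $X$ and $X^*$ are both locally uniformly convex. Put $q=\frac12\|\cdot\|^2$ on either space. The duality map $J=\nabla q\colon X\to X^*$ is then an odd homeomorphism whose inverse is the duality map of $X^*$, and $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$. Also, weak convergence together with convergence of norms implies norm convergence. Set
$$\Gamma_0(X)=\{f\in\Gamma(X): f\ge0,\ f(0)=0\}.$$
Thus $f\in\Gamma_0(X)$ exactly when $f(0)\le0$ and $f^*(0)\le0$.

Say that $(f_n)$ *recovers* $f$ if each point of $\operatorname{epi}f$ is a norm limit of points $p_n\in\operatorname{epi}f_n$. The set of such limits is closed, so it suffices to test a dense subset of $\operatorname{epi}f$. The first two lemmas are standard; compare [**4**].

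LEMMA 2.1. *We have $f_n\to f$ if and only if $(f_n)$ recovers $f$ and $(f_n^*)$ recovers $f^*$.*

PROOF. Necessity follows from bicontinuity. Conversely, let $x_n\to x$ weakly, let $(y,\beta)\in\operatorname{epi}f^*$, and choose $(y_n,\beta_n)\in\operatorname{epi}f_n^*$ tending to $(y,\beta)$. Then $f_n(x_n)\ge\langle y_n,x_n\rangle-\beta_n\to\langle y,x\rangle-\beta$. Take the supremum over $(y,\beta)$. □

LEMMA 2.2. *For $f\in\Gamma(X)$, $a\in X$ and $b\in X^*$ there is a unique $v=\xi(f,a,b)$ with $b-Jv\in\partial f(a+v)$. Both $v$ and $f(a+v)$ depend continuously on $(f,a,b)$.*

PROOF. The inclusion says that $v$ minimizes the coercive strictly convex function $G(z)=f(a+z)-\langle b,z\rangle+q(z)$. Let $(f_n,a_n,b_n)\to(f,a,b)$, with corresponding $G_n$ and $v_n$. Recovery at $a+v$ gives
$$\limsup G_n(v_n)\le G(v).\tag{1}$$
Recovery of one point of $\operatorname{epi}f^*$ gives affine minorants of the $f_n$ with bounded coefficients, so $(v_n)$ is bounded. By (1) and Mosco convergence, each weak subsequential limit minimizes $G$. Hence $v_n\to v$ weakly. Now $f(a+v)\le\liminf f_n(a_n+v_n)$ and $q(v)\le\liminf q(v_n)$. By (1), both sequences converge to these lower bounds. In particular $v_n\to v$ in norm. □

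LEMMA 2.3. *For $f\in\Gamma(X)$ put*
$$x_f=\xi(f,0,0),\quad c_f=f(x_f)+q(x_f),\quad \hat f(z)=f(x_f+z)-f(x_f)+\langle Jx_f,z\rangle .$$
*Then $f\mapsto(x_f,c_f,\hat f)$ is a homeomorphism of $\Gamma(X)$ onto $X\times R\times\Gamma_0(X)$. The triple of $f^*$ is $(-Jx_f,-c_f,(\hat f)^*)$.*

PROOF. The inverse sends $(x,c,g)$ to $z\mapsto g(z-x)-\langle Jx,z-x\rangle+c-q(x)$. Translation and addition of affine functions are jointly continuous, by the definition of Mosco convergence. With Lemma 2.2 this gives continuity in both directions.

Let $x=x_f$ and $y=-Jx$. Then $-J^{-1}y=x\in\partial f^*(y)$, so $x_{f^*}=y$. The identity $f(x)+f^*(y)=\langle y,x\rangle=-2q(x)$ gives $c_{f^*}=-c_f$. It also gives $(\hat f)^*(w)=f^*(y+w)-f^*(y)-\langle w,x\rangle$, as required. □

We abbreviate absolute (neighborhood) retract for metrizable spaces to AR (ANR). Results like the next one are known for hyperspaces of convex sets [**19**]. Our proof is Dugundji's extension argument with a nonlinear average.

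LEMMA 2.4. *The spaces $\Gamma_0(X)$ and $\Gamma(X)$ are Polish ARs.*

PROOF. By Lemma 2.3 we need only treat $\Gamma_0(X)$. Its epigraphs are the closed convex sets lying between $\{0\}\times[0,\infty)$ and $X\times[0,\infty)$. They form a closed family, so $\Gamma_0(X)$ is Polish.

For $f_1,\dots,f_m\in\Gamma_0(X)$ and a probability vector $\lambda$, define
$$P_\lambda(x)=\inf\Big\{\sum\lambda_i\big(f_i(x_i)+q(x_i-x)\big): x_i\in\operatorname{dom}f_i,\ \sum\lambda_ix_i=x\Big\}.$$
This function is convex, nonnegative and zero at $0$. Terms of weight zero do not affect it.

Suppose that $\lambda^k\to\lambda$, that $x^k\to x$ weakly, and that $P_{\lambda^k}(x^k)$ has a finite limit. Choose points $x_i^k$ attaining the infima within $1/k$. The numbers $\lambda_i^k\|x_i^k-x^k\|^2$ are bounded. If $\lambda_i>0$, we may therefore assume that $x_i^k$ tends weakly to some $x_i$. If $\lambda_i=0$, then $\lambda_i^kx_i^k\to0$, and we put $x_i=0$. Thus $x=\sum\lambda_ix_i$, and weak lower semicontinuity gives $P_\lambda(x)\le\lim P_{\lambda^k}(x^k)$. In particular $P_\lambda\in\Gamma_0(X)$. Keeping the $x_i$ fixed and using the points $\sum\lambda_i^kx_i$ shows that $(P_{\lambda^k})$ recovers $P_\lambda$. Hence $\lambda\mapsto P_\lambda$ is continuous.

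If $x=\sum\lambda_ix_i$ and $y=\sum\lambda_iy_i$, then
$$\langle y,x\rangle=\sum\lambda_i\big(\langle y_i,x_i\rangle-\langle y_i-y,x_i-x\rangle\big).$$
Young's inequality therefore yields
$$P_\lambda^*(y)\le\sum\lambda_i\big(f_i^*(y_i)+q(y_i-y)\big).\tag{2}$$
Fix $f\in\Gamma_0(X)$, $x\in\operatorname{dom}f$ and $\eta>0$. If all the $f_i$ lie in a suitable neighborhood of $f$, there are $x_i$ with $\|x_i-x\|<\eta$ and $f_i(x_i)<f(x)+\eta$. Then $P_\lambda(\sum\lambda_ix_i)\le f(x)+\eta+2\eta^2$. By (2) the same holds for the conjugates. Lemma 2.1 now shows that $P_\lambda\to f$, uniformly in $m$ and $\lambda$, as all the $f_i$ approach $f$.

Finally, let $\varphi$ map a nonempty closed subset $Z_0$ of a metric space $Z$ into $\Gamma_0(X)$. Take a locally finite partition of unity $(\lambda_i)$ on $Z\setminus Z_0$ and points $z_i\in Z_0$ such that $d(z,z_i)\le2d(z,Z_0)$ whenever $\lambda_i(z)>0$. Send $z\notin Z_0$ to the average $P_{\lambda(z)}$ of the functions $\varphi(z_i)$. By the two preceding paragraphs, this extends $\varphi$ continuously. □

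The next operation is the kernel average of Bauschke and Wang, to whom its conjugation formula is due [**5**]. It plays the part that the geometric mean of convex bodies plays in [**12**].

LEMMA 2.5. *The formula*
$$\mu(f,g)(x)=\inf_z\{\tfrac12f(x+z)+\tfrac12g(x-z)+q(z)\}$$
*defines a map $\Gamma(X)\times\Gamma(X)\to\Gamma(X)$. It satisfies $\mu(f,g)=\mu(g,f)\le\frac12(f+g)$, $\mu(f,f)=f$ and $\mu(f,g)^*=\mu(f^*,g^*)$.*

PROOF. The conjugate of $k(x,z)=\frac12f(x+z)+\frac12g(x-z)$ is $k^*(y,w)=\frac12f^*(y+w)+\frac12g^*(y-w)$. Since $q$ is continuous, the formula for the conjugate of a sum gives
$$\mu(f,g)^*(y)=\min_w\{k^*(y,w)+q(w)\}=\mu(f^*,g^*)(y).$$
Likewise $\mu(f,g)=\mu(f^*,g^*)^*$. Neither average is identically $+\infty$, so both are proper, convex and lower semicontinuous. The other relations are immediate.

If $a_n\to x+z$ and $b_n\to x-z$ are recovery sequences for $f_n\to f$ and $g_n\to g$, then
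$$\mu(f_n,g_n)\big(\tfrac12(a_n+b_n)\big)\le\tfrac12f_n(a_n)+\tfrac12g_n(b_n)+q\big(\tfrac12(a_n-b_n)\big).$$
So $(\mu(f_n,g_n))$ recovers $\mu(f,g)$. The same applies to the conjugates, and Lemma 2.1 gives continuity. □

When $X$ has a symmetric pairing, we use it to identify $X^*$ with $X$.

LEMMA 2.6. *If $X$ has a symmetric pairing, it has an equivalent locally uniformly convex norm with $q^*=q$. If the pairing is positive, then $2q(x)=\langle x,x\rangle$ and $J=I$.*

PROOF. Let $p_0$ be half the square of an equivalent locally uniformly convex norm, scaled so that $r_0=p_0^*\le p_0$. Put
$$p_{n+1}=\tfrac12(p_n+r_n),\qquad r_{n+1}(x)=\inf_z\tfrac12\big(p_n(x+z)+r_n(x-z)\big).$$
By Asplund's averaging theorem [**3**], $p_n$ decreases and $r_n$ increases to a common limit $q$, which is half the square of an equivalent locally uniformly convex norm. Inductively $r_n=p_n^*$. Conjugating $r_n\le q\le p_n$ gives $r_n\le q^*\le p_n$, so $q^*=q$.

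Now $|\langle x,y\rangle|\le\|x\|\,\|y\|$. For a positive pairing, the Cauchy-Schwarz inequality also gives $\|x\|^2=\langle Jx,x\rangle\le\|x\|\langle x,x\rangle^{1/2}$. The last assertion follows. □

We always use such a norm when a pairing is present. The next lemma is the main construction. It records two vectors in the remote part of the graph of a function, in a way that commutes with conjugation. Let
$$W=\{(v,-v):v\in B\}\ \text{ if the pairing is positive},\qquad W=B\times B\ \text{ otherwise}.$$

LEMMA 2.7. *Let $X$ have a symmetric pairing, and let $M$ be $\Gamma_0(X)$ or $\Gamma(X)$. There are maps $\Phi\colon M\times W\times(0,1]\to M$ and $\zeta\colon M\times(0,1]\to X$ with the following properties.*

(a) $\Phi(f,v,w,t)^*=\Phi(f^*,w,v,t)$.

(b) *If $g=\Phi(f,v,w,t)$, then $\zeta(g,t)=v$ and $\zeta(g^*,t)=w$.*

(c) *If $t_n\to0$, $(v_n,w_n)\in W$ and $g\in M$, then $\Phi(f_n,v_n,w_n,t_n)\to g$ if and only if $f_n\to g$.*

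PROOF. It suffices to treat $\Gamma_0(X)$. For $\Gamma(X)$ we then use Lemma 2.3, letting $\Phi$ change only the third coordinate and letting $\zeta$ depend only on that coordinate and $t$.

Put $\varepsilon=1$ if the pairing is positive and $\varepsilon=-1$ otherwise. Choose $e$ with $\langle e,e\rangle=\varepsilon$; then $\|e\|\ge1$. For $t\in(0,1]$ and $v\in B$ set
$$\rho=8\|e\|/t,\quad x(v)=\rho e+v,\quad y(v)=\varepsilon\rho e-Jv,\quad \alpha(v)=\tfrac12\langle x(v),y(v)\rangle .$$
Since $2\rho\|e\|+1<\rho^2/2$, we have $\alpha(v)\ge\rho^2/4$. For the same reason,
$$\langle x(v),x(w)\rangle<0\quad\text{and}\quad\langle y(v),y(w)\rangle<0\qquad\text{if }\varepsilon=-1.\tag{3}$$
Both $x(v)$ and $y(v)$ have norm at most $2\rho\|e\|=t\rho^2/4$. Hence
$$\langle z,x(v)\rangle\le\alpha(v)\quad\text{and}\quad\langle z,y(v)\rangle\le\alpha(v)\qquad\text{if }\|z\|\le1/t.\tag{4}$$

Define $u=u_{f,v,w,t}$ by
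$$u(x)=\inf\{s_0f(z)+s_1\alpha(v)+s_2\alpha(w): x=s_0z+s_1x(v)+s_2y(w)\},$$
where $s$ ranges over probability vectors and $z$ over $\operatorname{dom}f\cap t^{-1}B$. This is the convex function generated by the points
$$(z,f(z)),\qquad(x(v),\alpha(v)),\qquad(y(w),\alpha(w)).$$
It is nonnegative and vanishes at $0$.

We claim that $u$ belongs to $\Gamma_0(X)$ and is continuous in its four parameters. Let the parameters converge, with corresponding functions $u_n$. Suppose that $x_n\to x$ weakly and that $u_n(x_n)$ has a finite limit. Take nearly optimal $s^n$ and $z_n$, and pass to a subsequence on which $s^n\to s$ and $z_n\to z$ weakly. If $s_0>0$, use $f(z)\le\liminf f_n(z_n)$. If $s_0=0$, replace $z$ by $0$ and use $f_n\ge0$. In both cases $u(x)\le\lim u_n(x_n)$. With constant parameters, this also proves that $u$ is lower semicontinuous. A combination with $\|z\|<1/t$ is recovered by keeping $s$ fixed and taking a recovery sequence at $z$. Such combinations suffice, because $f(\eta z)\le f(z)$ for $0<\eta<1$. This proves the claim.

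Let $u'=u_{f^*,w,v,t}$. Then
$$u(x)+u'(y)\ge\langle x,y\rangle\qquad(x,y\in X).\tag{5}$$
Indeed, $\beta+\gamma-\langle x,y\rangle$ is affine in each of $(x,\beta)$ and $(y,\gamma)$, so we need only compare generating points. For points on the graphs of $f$ and $f^*$, use Young's inequality. For a graph point and an added point, use (4). The pairs $x(v),y(v)$ and $y(w),x(w)$ give equality. The two remaining pairs are covered by (3) when $\varepsilon=-1$. When $\varepsilon=1$ they also give equality, since then $x(w)=y(v)$, $y(w)=x(v)$ and $\alpha(w)=\alpha(v)$.

Now define
$$\Phi(f,v,w,t)=\mu(u,(u')^*),\qquad\zeta(g,t)=\xi(g,\rho e,\varepsilon\rho e).$$
Both are continuous, and (a) follows from Lemma 2.5. Write $g=\Phi(f,v,w,t)$. By (5), $(u')^*\le u$ and $u^*\le u'$. Hence $g\le u$ and $g^*\le u'$. In particular
$$g\le f\quad\text{and}\quad g^*\le f^*\qquad\text{on }t^{-1}B,\tag{6}$$
so $g\in\Gamma_0(X)$. Moreover $g(x(v))+g^*(y(v))\le2\alpha(v)=\langle x(v),y(v)\rangle$. Thus $y(v)\in\partial g(x(v))$, which says that $\zeta(g,t)=v$. With (a), this proves (b).

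For (c), write $g_n=\Phi(f_n,v_n,w_n,t_n)$. If $f_n\to g$, then $g_n\to g$ by (6) and Lemma 2.1. Conversely, suppose that $g_n\to g$. Let $b\in\partial g(a)$, and put $z_n=\xi(f_n,a,b)$. Then
$$\langle b-Jz_n,a+z_n\rangle=f_n(a+z_n)+f_n^*(b-Jz_n)\ge0.$$
It follows that $\|z_n\|^2\le\|a\|\|b\|+(\|a\|+\|b\|)\|z_n\|$, so $(z_n)$ is bounded. For large $n$, therefore, (6) applies at $a+z_n$ and at $b-Jz_n$. Young's inequality for $g_n$ then forces
$$g_n(a+z_n)=f_n(a+z_n)\quad\text{and}\quad z_n=\xi(g_n,a,b).$$
By Lemma 2.2, $z_n\to\xi(g,a,b)=0$ and $f_n(a+z_n)\to g(a)$.

Thus all points of $\operatorname{epi}g$ lying over $\operatorname{dom}\partial g$ are recovered. These points are dense in $\operatorname{epi}g$: for $x\in\operatorname{dom}g$, the minimizers $a_k$ of $g+kq(\cdot-x)$ lie in $\operatorname{dom}\partial g$, tend to $x$, and satisfy $g(a_k)\le g(x)$. So $(f_n)$ recovers $g$. By (a), the same argument shows that $(f_n^*)$ recovers $g^*$. Hence $f_n\to g$. □

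We turn to the topological tools. Let $Q=[-1,1]^{\mathbb N}$, and let $S$ be the unit sphere of $\ell_2$. Manifolds are separable and metrizable. A closed set is a *Z-set* if every map of $Q$ into the ambient space can be approximated by maps missing the set. For a cover $\mathcal U$, two maps are *$\mathcal U$-close* if their values at each point lie in a common member of $\mathcal U$. They are *$\mathcal U$-homotopic* if they are joined by a homotopy each of whose tracks lies in a member of $\mathcal U$. We use the following known results, for which [**18**] is a general reference. In them $\mathcal U$ is an arbitrary open cover of the target.

(T1) (Kadec; Toruńczyk [**21**]) Every infinite-dimensional separable Banach space is homeomorphic to $\ell_2$. The product of $\ell_2$ with a Polish ANR is an $\ell_2$-manifold, and its product with a Polish AR is homeomorphic to $\ell_2$. A Polish AR $M$ is itself homeomorphic to $\ell_2$ if, for every $\mathcal U$ and all maps $\varphi_n\colon Q\to M$, there are maps $\psi_n$, $\mathcal U$-close to $\varphi_n$, whose images form a discrete family.

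(T2) A map of a Polish space into an $\ell_2$-manifold is $\mathcal U$-homotopic to a closed embedding.

(T3) (Ferry [**11**]) A fine homotopy equivalence between $\ell_2$-manifolds is $\mathcal U$-homotopic to a homeomorphism. We need this only for maps $p$ having a section $j$ such that $jp$ is homotopic to the identity within the fibers of $p$.

(T4) (Anderson and McCharen [**1**]) If two embeddings $e_0,e_1$ onto Z-sets of an $\ell_2$-manifold are $\mathcal U$-homotopic, then $he_0=e_1$ for a homeomorphism $h$ of the manifold that is $\operatorname{St}^4\mathcal U$-close to the identity. Here $\operatorname{St}^4$ denotes the fourth iterated star.

To follow points as they approach a fixed point set, we use this terminology. Fix a metric space $F$. A *control* on a set $Y$ is a function $\kappa\colon Y\to F\times(0,\infty)$. For $a\in F$, write $y_n\rightsquigarrow a$ if $\kappa(y_n)\to(a,0)$. A function $\varphi$ between sets with controls is *controlled* if
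$$y_n\rightsquigarrow a\iff\varphi(y_n)\rightsquigarrow a$$
for all sequences and all $a\in F$. The product of $Y$ with an auxiliary space receives the control of $Y$. This defines controlled homotopies.

The proof of the next lemma adapts the mapping telescope argument known as Mather's trick.

LEMMA 2.8. *Let $Y_0,Y_1$ be $\ell_2$-manifolds with continuous controls. Let $\varphi_0\colon Y_0\to Y_1$ and $\varphi_1\colon Y_1\to Y_0$ be controlled maps whose composites are joined to the identities by controlled homotopies. Then there is a controlled homeomorphism of $Y_0$ onto $Y_1$.*

PROOF. Call a family of sets *thin* if $y_n\rightsquigarrow a$ implies $y_n'\rightsquigarrow a$ whenever each pair $y_n,y_n'$ lies in a member of the family. Each $Y_i$ has a thin open cover: take the preimages under $\kappa$ of the balls with center $(b,t)$ and radius $t/2$, for the maximum metric.

The stars of a thin family with respect to a thin cover form a thin family. The tracks of a controlled homotopy form a thin family, so they refine a thin open cover. A function that is close to a controlled function, with respect to a thin cover, is controlled. Consequently, when the data in (T2)–(T4) are controlled, the resulting maps and homotopies can be taken controlled.

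By (T2) we may assume that the $\varphi_i$ are closed embeddings. By (T3) we may replace $Y_i$ by $Y_i\times\ell_2$ and $\varphi_i$ by $\varphi_i\times I$. Read the subscripts of $Y_k$ and $\varphi_k$ modulo $2$. Form a space $L$ from the cylinders $C_k=Y_k\times[0,1]$, $k\in\mathbb Z$, by identifying $(y,1)\in C_k$ with $(\varphi_ky,0)\in C_{k+1}$. The cylinders form a locally finite closed cover of $L$. Give $L$ the control whose value at $(y,s)\in C_k$, for $s<1$, is $\kappa(y)$.

The block $C_{k-1}\cup C_k$ is identified, by a controlled homeomorphism, with
$$D_k=\big(\varphi_{k-1}(Y_{k-1})\times[-1,0]\big)\cup\big(Y_k\times[0,1]\big)\subset Y_k\times[-1,1].$$
A union of two closed ANRs meeting in an ANR is an ANR. Because of the factor $\ell_2$ introduced above, (T1) shows that $D_k$ is an $\ell_2$-manifold. It is attached to $D_{k-2}$ and $D_{k+2}$ along the embedding
$$e\colon Y_k\times\{-1,1\}\to D_k,\qquad e(y,-1)=(\varphi_{k-1}\varphi_ky,-1),\quad e(y,1)=(y,1).$$
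Let $e'$ be the inclusion of $Y_k\times\{-1,1\}$ in $Y_k\times[-1,1]$. Shrinking the last coordinate shows that the images of $e$ and $e'$ are Z-sets.

The projections of $D_k$ and $Y_k\times[-1,1]$ to $Y_k$ satisfy the hypothesis of (T3), with section $y\mapsto(y,1)$. They are therefore joined by controlled homotopies to homeomorphisms $h_1$ and $h_2$. By the hypothesis on the composites, both $h_1e$ and $h_2e'$ are joined by controlled homotopies to the projection $Y_k\times\{-1,1\}\to Y_k$. By (T4) there is a controlled homeomorphism $h_3$ with $h_3h_1e=h_2e'$. Thus
$$h_2^{-1}h_3h_1\colon D_k\to Y_k\times[-1,1]$$
is a controlled homeomorphism carrying $e$ to $e'$.

Use the same homeomorphism for all even $k$, and translate its last coordinate by $k$. These maps agree on overlaps and give a controlled homeomorphism $L\to Y_0\times R$. The odd blocks give a controlled homeomorphism $L\to Y_1\times R$. A last application of (T3) removes the factors $R$. □

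Van Mill and West [**15**] characterized the involutions conjugate to $-I$ on $\ell_2$. We need a criterion that allows a large fixed point set.

LEMMA 2.9. *Let $M$ be homeomorphic to $\ell_2$, and let $T$ be a continuous involution of $M$ with fixed point set $F$. Suppose there are maps $\mu\colon M\times M\to M$ and $\Psi\colon M\times S\times(0,1]\to M$ such that*

(i) *$\mu(f,f)=f$, $\mu(f,g)=\mu(g,f)$ and $\mu(Tf,Tg)=T\mu(f,g)$;*

(ii) *$\Psi(Tf,-\omega,t)=T\Psi(f,\omega,t)$;*

(iii) *when $t_n\to0$, we have $\Psi(f_n,\omega_n,t_n)\to g$ if and only if $f_n\to g$;*

(iv) *for each $\eta>0$, the closure of $\Psi(M\times S\times[\eta,1])$ misses $F$.*

*Then $F$ is a Polish AR, and $T$ is topologically conjugate to $(a,z)\mapsto(a,-z)$ on $F\times\ell_2$.*

PROOF. The map $r(f)=\mu(f,Tf)$ retracts $M$ onto $F$ and satisfies $rT=r$. Hence $F$ is a Polish AR. Let $\ell(f,g,s)$, $0\le s\le1$, be the segment from $f$ to $g$ under some identification of $M$ with $\ell_2$. Put
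$$\Lambda(f,g,s)=\mu\big(\ell(f,g,s),T\ell(Tf,Tg,s)\big),\qquad c_s(f)=\Lambda(f,r(f),s).\tag{7}$$
The path $\Lambda(f,g,\cdot)$ runs from $f$ to $g$ and is constant if $f=g$. Also $\Lambda(Tf,Tg,s)=T\Lambda(f,g,s)$. Thus $c_s$ is an equivariant strong deformation retraction onto $F$.

Choose a compatible $T$-invariant metric $d\le1/2$, and put $\delta(f)=\max_sd(f,c_s(f))$. This function is continuous and invariant, and it vanishes exactly on $F$. Consider
$$N_0=M\setminus F,\qquad N_1=F\times S\times(0,1),$$
with the controls $\kappa(f)=(r(f),\delta(f))$ and $\kappa(a,\omega,t)=(a,t)$. Both are $\ell_2$-manifolds, the second by (T1). They carry the free involutions $T$ and $\omega\mapsto-\omega$. In $N_0$, the relation $f_n\rightsquigarrow a$ means simply that $f_n\to a$ in $M$.

Let $(g_i)$ be dense in $M$. Normalizing the nonzero vector $\big(2^{-i}(d(f,g_i)-d(Tf,g_i))\big)_i$ gives a map $\sigma\colon N_0\to S$ with $\sigma T=-\sigma$. Define equivariant maps $\varphi\colon N_0\to N_1$ and $\psi\colon N_1\to N_0$ by
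$$\varphi(f)=(r(f),\sigma(f),\delta(f)),\qquad\psi(a,\omega,t)=\Psi(a,\omega,t).$$
By (iii), setting $\Psi(f,\omega,0)=f$ extends $\Psi$ continuously. By (iii) and (iv), for $a\in F$,
$$\Psi(f_n,\omega_n,t_n)\to a\iff f_n\to a\text{ and }t_n\to0.\tag{8}$$
Hence $\psi$ is controlled. So is $\varphi$, since it preserves $\kappa$.

Join the identity of $N_0$ to $\psi\varphi$ by the two successive homotopies
$$\Psi(f,\sigma(f),s\delta(f))\quad\text{and}\quad\Psi(c_s(f),\sigma(f),\delta(f)),\qquad0\le s\le1.$$
They are equivariant and avoid $F$. They are controlled by (8) and the inequality $d(f,c_s(f))\le\delta(f)$.

Next write $\varphi\psi(a,\omega,t)=(a',\omega',t')$, and let
$$t''=\max\{t,\ t',\ \max_sd(a,\Lambda(a',a,s))\}<1.$$
Let $E$ and $O$ be the linear isometries of $\ell_2$ sending the $i$th basis vector to the $(2i)$th and to the $(2i+1)$st, respectively. The polygonal path through $\omega',O\omega',E\omega,\omega$ avoids zero. For its outer segments, this is seen from the first nonzero coordinate of $\omega'$ or $\omega$. The middle segment has orthogonal endpoints. Deform $\varphi\psi$ equivariantly to the identity in three stages:

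1. Raise $t'$ linearly to $t''$.
2. Move $a'$ to $a$ along $\Lambda$, which stays in $F$, and move $\omega'$ to $\omega$ along the normalized polygonal path.
3. Lower $t''$ linearly to $t$.

We check that this homotopy is controlled. If $(a_n,t_n)\to(a,0)$, then $(a_n',t_n')\to(a,0)$ and $t_n''\to0$. So the controls tend to $(a,0)$ uniformly along the tracks. Conversely, suppose that points on the tracks of $(a_n,\omega_n,t_n)$ have controls tending to $(a,0)$. By splitting the sequence, we may assume that they all belong to one stage. In the first stage we get $(a_n',t_n')\to(a,0)$, and hence $(a_n,t_n)\to(a,0)$ because $\varphi\psi$ is controlled. In the second stage $t_n''\to0$, and the definition of $t_n''$ gives the same conclusion. In the third stage the conclusion is immediate.

All these maps and homotopies descend to the orbit spaces of $N_0$ and $N_1$, which are $\ell_2$-manifolds. Lemma 2.8 gives a controlled homeomorphism between the orbit spaces. Now $N_1$ is contractible, and hence so is $N_0$. They are therefore the universal covers of their orbit spaces. The homeomorphism lifts to a controlled homeomorphism $h\colon N_0\to N_1$ that intertwines the two nontrivial deck transformations.

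Let $U$ be the open unit ball of $\ell_2$. Identify $N_1$ with $F\times(U\setminus\{0\})$ by $(a,\omega,t)\mapsto(a,t\omega)$, and put $h(a)=(a,0)$ for $a\in F$. This gives an equivariant bijection $M\to F\times U$. Since $h$ is controlled, the bijection and its inverse are continuous at the fixed points as well. Finally, expand $U$ radially onto $\ell_2$. □

**3. Results.**

THEOREM 3.1. *Let $X$ be an infinite-dimensional separable reflexive Banach space. Then $(\Gamma(X),\tau_M)$ is homeomorphic to $\ell_2$. Suppose in addition that $X$ is identified with $X^*$ by a symmetric pairing.*

(a) *If the pairing is positive, the Young-Fenchel transform is topologically conjugate to $z\mapsto-z$ on $\ell_2$.*

(b) *If the pairing is not positive, the transform is topologically conjugate to $(z_1,z_2)\mapsto(z_1,-z_2)$ on $\ell_2\times\ell_2$.*

PROOF. By Lemmas 2.3 and 2.4, $\Gamma(X)$ is homeomorphic to the product of $X\times R$ with a Polish AR. The first assertion follows from (T1).

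Given a pairing, we apply Lemma 2.9 with $M=\Gamma(X)$ and $Tf=f^*$. Condition (i) holds by Lemma 2.5. A normalized basic sequence $(e_i)$ in $X$ gives a bounded linear injection $\omega\mapsto\sum2^{-i}\omega_ie_i$ of $\ell_2$ into $X$. Normalizing its values, we obtain an odd map $\nu$ of $S$ into the unit sphere of $X$. With $\Phi$ as in Lemma 2.7, set
$$\Psi(f,\omega,t)=\Phi(f,\nu(\omega),-\nu(\omega),t).$$
Conditions (ii) and (iii) follow from Lemma 2.7(a) and (c). If (iv) failed, there would be functions $g_n=\Psi(f_n,\omega_n,t_n)$ tending to some $g=g^*$, with $t_n\to t>0$. Lemma 2.7(b) would then give
$$2\nu(\omega_n)=\zeta(g_n,t_n)-\zeta(g_n^*,t_n)\to0,$$
which is impossible. Thus the transform is conjugate to $(a,z)\mapsto(a,-z)$ on $F\times\ell_2$, where $F=\{f:f=f^*\}$ is a Polish AR. It remains to identify $F$.

If the pairing is positive and $f=f^*$, Young's inequality and Lemma 2.6 give $f\ge q$. Then $f=f^*\le q^*=q$. So $F=\{q\}$, as in [**16**], and (a) follows.

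Suppose that the pairing is not positive. Then $\Theta(f,v,t)=\Phi(f,v,v,t)$ maps $F\times B\times(0,1]$ into $F$. We verify the last condition in (T1). Let $\mathcal U$ be an open cover of $F$. By Lemma 2.7(c), each $a\in F$ has an open neighborhood $V_a$ and a number $t_a\in(0,1]$ such that $V_a\cup\Theta(V_a\times B\times(0,t_a])$ lies in one member of $\mathcal U$. Average the numbers $t_a$ by a locally finite partition of unity subordinate to the $V_a$. This gives a map $\tau\colon F\to(0,1]$ such that each $f$ lies in some $V_a$ with $\tau(f)\le t_a$.

Choose $(v_j)$ in $B$ with no convergent subsequence. Each of the maps
$$\theta_j(f)=\Theta(f,v_j,\tau(f))$$
is $\mathcal U$-close to the identity. We claim that their images form a locally finite family. Otherwise $\theta_{j_k}(f_k)\to g\in F$ for some $f_k\in F$ and $j_k\to\infty$, and we may assume that $\tau(f_k)\to t\in[0,1]$. If $t=0$, Lemma 2.7(c) gives $f_k\to g$, so that $t=\tau(g)>0$. If $t>0$, Lemma 2.7(b) gives $v_{j_k}\to\zeta(g,t)$. Both alternatives are impossible, which proves the claim.

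Now let maps $\varphi_n\colon Q\to F$ be given. A compact set meets only finitely many of the sets $\theta_j(F)$. We can therefore choose $j(1)<j(2)<\cdots$ so that the compact sets $\theta_{j(n)}\varphi_n(Q)$ are pairwise disjoint. Being locally finite, this family is discrete. By (T1), $F$ is homeomorphic to $\ell_2$, and (b) follows. □

The theorem has an application to every infinite-dimensional separable reflexive space, whether or not the space is isomorphic to its dual.

COROLLARY 3.2. *Let $Y$ be an infinite-dimensional separable reflexive Banach space. The involution $T$ of $\Gamma(Y\times Y^*)$ given by $(Tf)(x,y)=f^*(y,x)$ is topologically conjugate to $(z_1,z_2)\mapsto(z_1,-z_2)$ on $\ell_2\times\ell_2$. In particular its fixed points, the autoconjugate functions of [**5**], form a space homeomorphic to $\ell_2$.*

PROOF. This is the transform for the symmetric pairing $\langle(x,y),(x',y')\rangle=y(x')+y'(x)$, which is not positive. □

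The order reversing bijections of $\Gamma(X)$ were described by Artstein-Avidan and Milman [**2**] in finite dimensions, and in [**14**] and [**10**] for Banach spaces. Their description lets us dispense with any reference to a pairing.

COROLLARY 3.3. *Let $X$ be an infinite-dimensional separable Banach space. Let $T\colon\Gamma(X)\to\Gamma(X)$ be a function such that $T^2=I$, and $Tg\le Tf$ whenever $f\le g$. Then $T$ is topologically conjugate, for $\tau_M$, to exactly one of the two linear involutions in Theorem 3.1. Its fixed point set is either a single point or homeomorphic to $\ell_2$.*

PROOF. By the theorem of Cheng and Luo [**10**, §7], the existence of an order reversing bijection $T$ with order reversing inverse implies that $X$ is reflexive and that
$$(Tf)(x)=\tau f^*(Ax+c)+w(x)+\beta.$$
Here $A\colon X\to X^*$ is an isomorphism, $c,w\in X^*$, $\tau>0$ and $\beta\in R$. Let $A'\colon X\to X^*$ be the transpose of $A$. Direct calculation gives
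$$(T^2f)(x)=\tau^2f\big(\tau^{-1}(A')^{-1}(Ax+c-w)\big)+l(x),$$
with $l$ affine and independent of $f$. Testing on constant functions gives $\tau=1$. Testing on indicator functions of points then gives $A=A'$ and $c=w$.

Use the symmetric pairing defined by $A$, and write $c=Ax_0$ and $2\gamma=\beta-\langle x_0,x_0\rangle$. Then
$$(Tf)(x)=\sup_y\{\langle x+x_0,y+x_0\rangle-f(y)\}+2\gamma.$$
The homeomorphism $f\mapsto f(\cdot-x_0)-\gamma$ conjugates $T$ to the transform of this pairing, and Theorem 3.1 applies. The two models are distinguished by their fixed point sets. □

Both types occur on Hilbert space, as $f\mapsto f^*$ and $f\mapsto f^*(-\,\cdot)$. In finite dimensions the topological type retains more information about the pairing.

THEOREM 3.4. *Let $X$ have finite dimension $n\ge1$ and a symmetric pairing with $k$ negative squares. Let $P_0$ be a point, and let $P_k=R^k\times Q$ for $k\ge1$. Then the Young-Fenchel transform is topologically conjugate to*
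$$(a,z)\mapsto(a,-z)\quad\text{on}\quad P_k\times(R^{\,n-k+1}\times Q).$$
*Different values of $k$ give nonconjugate involutions.*

PROOF. Choose coordinates with $\langle x,y\rangle=x\cdot Dy$, where $D$ is diagonal with $k$ entries $-1$ and $n-k$ entries $1$. The Euclidean norm satisfies $q^*=q$, and $J=D$. By Lemma 2.3, the transform is conjugate to $(x,c,g)\mapsto(-Dx,-c,g^*)$ on $R^n\times R\times M$, where $M=\Gamma_0(X)$.

The space $M$ is an AR by Lemma 2.4, and it is compact by the selection theorem for Kuratowski convergence. Its fixed point set $F$ is a retract of it under $f\mapsto\mu(f,f^*)$. By Toruńczyk's theorem [**20**], a compact AR is homeomorphic to $Q$ if its identity can be approximated arbitrarily well by pairs of maps with disjoint images.

Fix a unit vector $v$. By Lemma 2.7, the maps $\Phi(\cdot,0,0,t)$ and $\Phi(\cdot,v,-v,t)$ have disjoint images and tend uniformly to the identity as $t\to0$. So $M$ is homeomorphic to $Q$. The second map misses $F$, so $F$ is a Z-set. If $k\ge1$, the maps $\Phi(\cdot,0,0,t)$ and $\Phi(\cdot,v,v,t)$ show in the same way that $F$ is homeomorphic to $Q$. If $k=0$, then $F=\{q\}$.

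Next, $M$ is an AR for metric spaces with involution. Indeed, an equivariant map into $M$ from a closed invariant subset of such a space $(Z,\iota)$ has a continuous extension $\varphi$, and $z\mapsto\mu(\varphi(z),\varphi(\iota z)^*)$ is an equivariant extension. Formula (7), with segments taken in $Q$, gives an equivariant strong deformation retraction of $M$ onto $F$.

West [**22**, Theorem 3.3] proved the following: if a Hilbert cube with involution is an equivariant AR, and its fixed point set $F$ is a Z-set and an equivariant strong deformation retract, then the involution is conjugate to $(a,z)\mapsto(a,-z)$ on $F\times Q$. This gives the stated model. Its fixed point set is $P_k$, whose cohomology with compact supports is nonzero precisely in degree $k$. Hence $k$ is a conjugacy invariant. □

For nonseparable reflexive $X$ with a symmetric pairing, no model on a normed space is possible. We do not know whether the transform is then conjugate to a linear involution of some nonmetrizable locally convex space.

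## REFERENCES

1. R. D. Anderson and J. D. McCharen, *On extending homeomorphisms to Fréchet manifolds*, Proc. Amer. Math. Soc. **25** (1970), 283–289.
2. S. Artstein-Avidan and V. Milman, *The concept of duality in convex analysis, and the characterization of the Legendre transform*, Ann. of Math. **169** (2009), 661–674.
3. E. Asplund, *Averaged norms*, Israel J. Math. **5** (1967), 227–233.
4. H. Attouch, *Variational convergence for functions and operators*, Pitman, Boston, 1984.
5. H. H. Bauschke and X. Wang, *The kernel average for two convex functions and its application to the extension and representation of monotone operators*, Trans. Amer. Math. Soc. **361** (2009), 5947–5965.
6. G. Beer, *On Mosco convergence of convex sets*, Bull. Austral. Math. Soc. **38** (1988), 239–253.
7. ——, *On the Young-Fenchel transform for convex functions*, Proc. Amer. Math. Soc. **104** (1988), 1115–1123.
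8. ——, *Topologies on closed and closed convex sets*, Kluwer, Dordrecht, 1993.
9. G. Beer and J. M. Borwein, *Mosco convergence and reflexivity*, Proc. Amer. Math. Soc. **109** (1990), 427–436.
10. L. Cheng and S. Luo, *On order preserving and order reversing mappings defined on cones of convex functions*, Sci. China Math. **64** (2021); arXiv:1708.06548.
11. S. Ferry, *The homeomorphism group of a compact Hilbert cube manifold is an ANR*, Ann. of Math. **106** (1977), 101–119.
12. L. F. Higueras-Montaño and N. Jonard-Pérez, *A topological insight into the polar involution of convex sets*, Israel J. Math.; arXiv:2205.08575.
13. A. N. Iusem, D. Reem and S. Reich, *Fixed points of Legendre-Fenchel type transforms*, J. Convex Anal. **26** (2019); arXiv:1708.00464.
14. A. N. Iusem, D. Reem and B. F. Svaiter, *Order preserving and order reversing operators on the class of convex functions in Banach spaces*, J. Funct. Anal. **268** (2015), 73–92.
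15. J. van Mill and J. E. West, *Involutions of $\ell^2$ and $s$ with unique fixed points*, Trans. Amer. Math. Soc. **373** (2020), 7327–7346.
16. J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France **93** (1965), 273–299.
17. U. Mosco, *On the continuity of the Young-Fenchel transform*, J. Math. Anal. Appl. **35** (1971), 518–535.
18. K. Sakai, *Topology of infinite-dimensional manifolds*, Springer, Singapore, 2020.
19. K. Sakai and M. Yaguchi, *The AR-property of the spaces of closed convex sets*, Colloq. Math. **106** (2006), 15–24.
20. H. Toruńczyk, *On CE-images of the Hilbert cube and characterization of Q-manifolds*, Fund. Math. **106** (1980), 31–40.
21. ——, *Characterizing Hilbert space topology*, Fund. Math. **111** (1981), 247–262; correction, ibid. **125** (1985), 89–93.
22. J. West, *Absolute retract involutions of Hilbert cubes: fixed point sets of infinite codimension*, New York J. Math. **24** (2018), 261–277.
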